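\documentclass[11pt]{article}
\usepackage{times,fullpage,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\gap}{\Delta_{FPR}}
\newcommand{\plus}{\mathbf{+1}}
\newcommand{\minus}{\mathbf{-1}}
\newcommand{\plusa}{\mathbf{+a}}
\newcommand{\minusa}{\mathbf{-a}}

\title{The Minimax Regret of Equal Opportunity with Partial Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
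We consider online classification in which a label is revealed only after a positive prediction. With probability $1-\delta$, the learner must keep the false positive rates of two groups within $\gamma+\beta$ of each other in all $T$ rounds. It competes with the best mixture over a finite class $\cH$ whose rates are within $\gamma$. Bechavod, Ligett, Roth, Waggoner and Wu obtained regret $\tilde O((\sqrt T+\beta^{-2})\ln(|\cH|/\delta))$. Under their assumptions, and for $\gamma+\beta$ below an absolute constant, we show that the minimax regret is, up to constant factors, the smaller of $T$ and
\[
\sqrt{T\ln|\cH|}+\frac{\ln(1/\delta)}{(\gamma+\beta)^2}+\min\Big\{\frac{\ln(1/\delta)}{\beta^2},\;T^{2/3}\ln^{1/3}(1/\delta)\Big\},
\]
and we attain it with an oracle-efficient algorithm. The added cost of fairness therefore does not depend on the size of the class, and for fixed $\gamma>0$ it stays sublinear even when $\beta=0$. We also remove the assumption that $\cH$ contains the two group indicators, again with matching bounds and an oracle-efficient algorithm.
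\end{abstract}

\section{Introduction}

A lender learns whether an applicant repays only by granting the loan. Suppose the lender must also keep the false positive rates of two groups close at all times. The false positive rate of a group is a ratio: the mass of its accepted applicants who default, divided by the mass of all its applicants who would default. Ordinary operation supplies data about the numerator. The denominator involves people whom a good policy rejects, and data about them has to be bought by making bad decisions.

Bechavod, Ligett, Roth, Waggoner and Wu \cite{BLRWW} formalized this problem. Their algorithm begins by accepting everyone, and continues until the false positive rates of every hypothesis are known to within a slack $\beta$. The length of this phase grows with the size of the class, and it fills the whole horizon once $\beta\le T^{-1/2}$. They prove that the rate $\beta^{-2}$ is necessary when the benchmark is exactly fair. Their bounds leave open whether it is necessary for other benchmarks, and whether it must be multiplied by $\ln|\cH|$. We ask: \emph{how much exploration does fairness in every round actually require?}

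\subsection{Our Model and Results}

We use the model of \cite{BLRWW}. Examples $(x,y)$ are drawn from an unknown distribution $\cD$. The observable part $x=(\hat x,a)$ includes a group $a\in\{\pm1\}$, and $y\in\{\pm1\}$ is the label. A \emph{policy} is a distribution $\pi\in\Delta(\cH)$ over a finite class $\cH$ of binary classifiers. We write $\pi(x)\in[0,1]$ for the probability that $\pi$ accepts $x$, that is, predicts $+1$. In the same way, $h(x)\in\{0,1\}$ indicates whether $h\in\cH$ accepts $x$.

\begin{definition}[$\gamma$-fair policy \cite{HPS,BLRWW}]
Let $FPR_j(\pi)=\E[\pi(x)\mid a=j,\,y=-1]$ and $\gap(\pi)=FPR_1(\pi)-FPR_{-1}(\pi)$. A policy is \emph{$\gamma$-fair} if $|\gap(\pi)|\le\gamma$.
\end{definition}

The learner competes with the most accurate $\gamma$-fair policy. With probability $1-\delta$, all the policies it deploys must be $\gamma'$-fair, where $\gamma'=\gamma+\beta$ and $\beta\ge0$ is the \emph{slack}. Throughout,
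\[
d=\ln|\cH|,\qquad L=\ln(1/\delta).
\]
Let $\plus,\minus$ be the constant classifiers, and let $\plusa,\minusa$ predict $a$ and $-a$. We treat two settings together by means of a parameter $\rho$.
\begin{itemize}
\item In the \emph{standard setting}, which is that of the main theorem of \cite{BLRWW}, we assume $\{\plus,\minus,\plusa,\minusa\}\subseteq\cH$ and put $\rho=1$.
\item In the \emph{general setting} we assume only $\{\plus,\minus\}\subseteq\cH$ and put $\rho=\gamma'$. This covers classes whose members may not read the group.
\end{itemize}

\paragraph{An initial approach.}
For fixed $\gamma>0$, a policy that is slightly too unfair can be repaired by mixing in a constant classifier. One can therefore accept everyone for $n$ rounds, compute the empirically best fair policy, repair it, and commit to it. This needs no slack, and balancing $n$ against $T\sqrt{(d+L)/n}$ leads to regret of order $T^{2/3}(d+L)^{1/3}$. Like the algorithm of \cite{BLRWW}, this method pays to estimate the fairness of all hypotheses. We will see that the exponent $2/3$ is necessary, while the factor $d^{1/3}$ can be removed.

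\paragraph{Our results.}
Reading a fraction with denominator $\beta=0$ as $+\infty$, define
\begin{equation}\label{eq:terms}
R_1=\sqrt{Td},\quad R_2=\frac{L}{\gamma'^2},\quad
R_3=\min\Big\{\frac{L}{\beta^2},\,L^{1/3}\Big(\frac T\rho\Big)^{2/3}\Big\},\quad
R_4=\frac1\rho\min\Big\{\frac d\beta,\,\sqrt{Td}\Big\},
\end{equation}
and $\cR=\min\{T,\,R_1+R_2+R_3+R_4\}$. Theorem~\ref{thm:upper} gives an oracle-efficient algorithm with expected regret $O(\cR)$. Theorem~\ref{thm:lower} shows that $\Omega(\cR)$ is unavoidable in the worst case over classes of a given size. No logarithmic factors are hidden in either bound.

The term $R_1$ is the cost of learning without a constraint, and $R_2$ is the time needed before a nontrivial classifier can be given large weight. The term $R_3$ pays for the denominators of the false positive rates. The term $R_4$ pays for finding a fair hypothesis among many nearly fair ones. It is at most $R_1$ in the standard setting, where our bounds compare with those of \cite{BLRWW} as follows.

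\begin{center}
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{l|l|l}
 & Bechavod et al.\ \cite{BLRWW} & This paper\\\hline
Square-root regret & $\tilde O(\sqrt T(d+L))$ & $O(\sqrt{Td})$\\
\quad at slack of order & $\sqrt{d+L}\,/\,T^{1/4}$ & $\sqrt L\,/\,(Td)^{1/4}$\\\hline
Any slack $\beta>0$ & $\tilde O(\sqrt T(d+L)+(d+L)/\beta^2)$ & $O(\sqrt{Td}+L/\beta^2)$\\\hline
No slack & no sublinear bound & $O(\sqrt{Td}+L/\gamma^2+T^{2/3}L^{1/3})$
\end{tabular}
\end{center}

In particular, for a small fixed $\gamma>0$ and $\beta=T^{-\alpha}$, the optimal exponent of $T$ is $\max\{\frac12,\min\{2\alpha,\frac23\}\}$. The tradeoff $T^{2\alpha}$ of \cite{BLRWW}, which is tight at $\gamma=0$, is thus not tight at such $\gamma$ when $\alpha>1/3$. If the two denominators are given to the learner, then square-root regret is possible with no slack (Proposition~\ref{prop:known}).

As in \cite{BLRWW}, we assume that the negative examples of each group have constant probability mass. We do not determine the optimal dependence on this constant.

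\subsection{Additional Related Work}

The feedback model is apple tasting \cite{HLL}. Equal opportunity, and its enforcement by randomized post-processing, are due to Hardt, Price and Srebro \cite{HPS}. After \cite{BLRWW}, the closest work is that of Woodworth, Gunasekar, Ohannessian and Srebro \cite{WGOS}. In the batch setting with all labels visible, they train on one sample and post-process on another, which makes the fairness violation independent of the complexity of the class. We borrow this idea. Online, it meets two difficulties. Fully labeled data is too expensive to train on, so the constraint must be learned from partial feedback. Moreover, each correction changes the data collected afterwards, which makes later policies depend on the holdout sample.

Our learning subroutine follows the low-regret, low-variance design of Dud\'ik et al.\ \cite{Dudik} and Agarwal et al.\ \cite{monster}. Agrawal, Devanur and Li \cite{ADL} extended that design to penalized constraints and concave objectives, with guarantees on totals over time. Erez et al.\ \cite{Erez} compute exploration distributions by running Frank--Wolfe on a logarithmic barrier, as we do. We give a separate analysis in expectation, because the bounds in \cite{Dudik,monster,ADL} contain $\ln(T|\cH|/\delta)$ where we need $\ln|\cH|$.

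Constraints that bind in every round have been studied for contextual bandits under realizability, with the cost of the chosen action observed \cite{PGB,HSA}. Mixing with a known safe action is a familiar device there. In our problem the feedback generated by a policy need not determine that policy's own constraint value. This leads to the exponent $2/3$, as in the hard games of partial monitoring \cite{Bartok}. Other work on one-sided feedback concerns individual fairness \cite{BR} or data collection with a bounded fraction of false positives \cite{KMC}.

\section{Additional Preliminaries}

\paragraph{The Online Setting:}
In round $t\in[T]$ the learner chooses a policy $\pi_t$. A fresh example $(x_t,y_t)\sim\cD$ is drawn, and the learner sees $x_t$ and classifies it with an independent draw from $\pi_t$. It sees $y_t$ if and only if it accepts. The \emph{base rates} are $p_j=\Prob(a=j,\,y=-1)$. We consider only distributions with $p_1,p_{-1}\ge p$, where $p\in(0,1/4]$ is a known constant. Constants in $O(\cdot)$ depend only on $p$, and constants in $\Omega(\cdot)$ are absolute.

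\begin{definition}[$\gamma'$-EFP($\delta$) algorithm \cite{BLRWW}]
An algorithm is $\gamma'$-EFP($\delta$) if, for every such $\cD$, with probability at least $1-\delta$ all of $\pi_1,\dots,\pi_T$ are $\gamma'$-fair.
\end{definition}

\paragraph{Regret:}
The error of a policy is $\err(\pi)=\Prob(y=1)-\E[y\,\pi(x)]\in[0,1]$. Let $\OPT_\gamma$ be the least error of a $\gamma$-fair policy. The expected regret is $\E\sum_{t=1}^T(\err(\pi_t)-\OPT_\gamma)$.

\paragraph{Cost Sensitive Classification Oracles:}
Given points $x_i$ and real weights $c_i$, a CSC oracle returns a minimizer of $\sum_ic_ih(x_i)$ over $\cH$, breaking ties by an arbitrary fixed rule. An algorithm is \emph{oracle-efficient} if it runs in time polynomial in $T$ and $d$, counting an oracle call or an evaluation of a hypothesis as one step.

\paragraph{Notation:}
For every distribution, $\gap(\plus)=\gap(\minus)=0$, $\gap(\plusa)=1$ and $\gap(\minusa)=-1$. We put $\kappa=1$ in the standard setting and $\kappa=0$ in the general setting. We write $(u)_+=\max\{u,0\}$ and
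\begin{equation}\label{eq:epsstar}
\Lambda=2/\rho,\qquad \epsilon_*=\max\{\beta,(\rho L/T)^{1/3}\},\qquad\text{so that}\qquad R_3=L/\epsilon_*^2 .
\end{equation}

\section{Oracle-Efficient Algorithm}\label{sec:upper}

The algorithm separates learning from certification. A learning subroutine proposes \emph{candidate} policies, which need not be fair. Each candidate is tested on a holdout sample and repaired before it is deployed. The subroutine minimizes error plus the cost of the repair.

\begin{theorem}\label{thm:upper}
Let $T\ge2$, $\delta\in(0,1/\sqrt T]$, and $\gamma,\beta\ge0$ with $0<\gamma+\beta\le1$. In both settings there is an oracle-efficient $(\gamma+\beta)$-EFP($\delta$) algorithm whose expected regret to the best $\gamma$-fair policy is $O(\cR)$. In the standard setting this is
\[
O\Big(\sqrt{T\ln|\cH|}+\frac{\ln(1/\delta)}{(\gamma+\beta)^2}+\min\Big\{\frac{\ln(1/\delta)}{\beta^2},\;T^{2/3}\ln^{1/3}(1/\delta)\Big\}\Big).
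\]
\end{theorem}

\begin{remark}
The range of $\delta$ is that of \cite[Theorem 3.1]{BLRWW}. For larger $\delta$, run the algorithm with $1/\sqrt T$ in its place. The theorem also holds for false negative rates: replace the event $y=-1$ by $y=+1$ in the definitions of the base rates and of $w$ below.
\end{remark}

\paragraph{Algorithm.}
Set
\[
\epsilon=\frac{\min\{\gamma',\epsilon_*\}}{12},\qquad
n_0=\Big\lceil\frac{2\ln(2T/\delta)}{p^2\epsilon^2}\Big\rceil,\qquad
\tau=\gamma+\epsilon,\qquad D=\lceil\ln(6|\cH|)\rceil .
\]
Let $M$ be the least positive integer with
\begin{equation}\label{eq:M}
2^{-M}\big(1+\ln(2T^2)/D\big)\le p\beta/792,
\end{equation}
and let $M=\infty$ if $\beta=0$. The algorithm stops after round $T$, wherever it has reached.
\begin{enumerate}
\item \emph{Explore.} Deploy $\plus$ for $2n_0$ rounds, obtaining labeled samples $S_1,S_2$ of size $n_0$ each. Let $\hat p_j$ be the larger of $p$ and the frequency of $\{a=j,\,y=-1\}$ in $S_1$. Define
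\[
w(x,y)=\frac{a\,\mathbf 1[y=-1]}{\hat p_a},\qquad g(\pi)=\E_{(x,y)\sim\cD}[\pi(x)w(x,y)],
\]
and the penalized error
\[
J_\sigma(\pi)=\err(\pi)+\Lambda\big(|g(\pi)|-\sigma\big)_+ .
\]
\item \emph{Learn.} Run the subroutine of Section~\ref{sec:learn} on the objective $J_\tau$ for $M$ epochs. Let $\hat g$ be its estimate of $g$ from epoch $M$, given in \eqref{eq:ghat}. Then restart the subroutine and run it for the remaining rounds on
\[
G(\pi)=\err(\pi)+\Lambda\big(|\hat g(\pi)|-\tau-\beta/6\big)_+ .
\]
In both runs, the subroutine interacts with the environment only through the next two items.
\item \emph{Repair.} When the subroutine proposes a candidate $q$, let $u(q)$ be the average of $q(x)w(x,y)$ over $S_2$, clipped to $[-1,1]$. Deploy $\pi_t=\mathrm{Repair}(q,u(q),2\epsilon)$, defined in Section~\ref{sec:repair}. This policy satisfies $\pi_t(x)\ge q(x)/2$ for all $x$.
\item \emph{Thin.} If $x_t$ is accepted, set $b_t=1$ with probability $q(x_t)/(2\pi_t(x_t))$. In all other cases set $b_t=0$. Give the subroutine the triple $(x_t,b_t,b_ty_t)$.
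\end{enumerate}

\paragraph{Analysis.}
The argument has three steps.
\begin{itemize}
\item Thinning hides the repairs from the subroutine. The candidates are then independent of $S_2$, so one sample, of a size that does not depend on $\cH$, certifies all of them.
\item The subroutine minimizes a maximum of three affine functions with expected regret $O(\sqrt{Td})$, times the scale of the part of the objective that is unknown.
\item The unknown part of $J_\tau$ has scale $O(1/\rho)$, and that of $G$ has scale $1$. We show that switching to $G$ uses at most half of the slack. The switch is needed only in the general setting.
\end{itemize}
We first derive the theorem from the lemmas that carry out these steps.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Regret never exceeds $T$. Since $\ln T\le2L$, we have $n_0=O(L/\epsilon^2)=O(R_2+R_3)$. If $2n_0\ge T$, only $\plus$ is deployed and we are done. So assume $2n_0<T$, which implies $L/\gamma'^2\le T$.

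\textbf{Fairness:} The policy $\plus$ is $0$-fair. By Lemma~\ref{lem:holdout}, on an event $\cE_1\cap\cE_2$ of probability at least $1-\delta$, every candidate has $|u(q)-\gap(q)|\le2\epsilon$. On this event all deployed policies are $\gamma'$-fair, by Lemma~\ref{lem:repair}.

\textbf{Regret:} Let $q^{(t)}$ be the candidate in force in round $t>2n_0$. On the same event, Lemma~\ref{lem:repair} and $|g-\gap|\le\epsilon$ give
\[
\err(\pi_t)\le J_{\gamma'-5\epsilon}(q^{(t)})\le J_{\tau+\beta/2}(q^{(t)})+\Lambda(6\epsilon-\beta/2)_+ .
\]
If $\epsilon_*=\beta$, the last term vanishes. Otherwise $\epsilon_*^3=\rho L/T$, and its sum over all rounds is at most $T\epsilon_*/\rho=R_3$. The expected regret is therefore at most
\[
2n_0+\delta T+R_3+\E\Big[\mathbf 1_{\cE_1}\sum_{t>2n_0}\big(J_{\tau+\beta/2}(q^{(t)})-\OPT_\gamma\big)_+\Big].
\]
Here $\delta T\le\sqrt T=O(R_1)$, and the expectation is $O(R_1+R_3+R_4)$ by Lemma~\ref{lem:candidates}.

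\textbf{Running time:} Lemma~\ref{lem:fw} is applied once per completed epoch, and each such epoch has $1/\mu_m\le\sqrt T$. Its parameter $U$ can be taken to be $2/\mu_m$ in the first run and $2/\mu_m+2\Lambda/(p\mu_M)$ in the second. Also $\Lambda\le2/\gamma'=O(\sqrt T)$. Hence the number of oracle calls and the supports of all policies are polynomial in $T$. Each call involves at most $T$ points.
\end{proof}

\subsection{Step 1: Certifying and Repairing the Candidates}\label{sec:repair}

Let $q$ be a policy, $u\in[-1,1]$ an estimate of its gap, and $\zeta\in[0,\gamma'/2]$ a bound on the estimation error. If $|u|\le\gamma'-\zeta$, let $\mathrm{Repair}(q,u,\zeta)=q$. Otherwise let
\[
\mathrm{Repair}(q,u,\zeta)=(1-\theta)q+\theta h_0,\qquad \theta=\frac{|u|-\gamma'+\zeta}{|u|+\kappa}.
\]
In the general setting $h_0=\plus$. In the standard setting $h_0=\minusa$ if $u>0$, and $h_0=\plusa$ if $u<0$. This is a form of the post-processing in \cite{HPS,WGOS}.

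\begin{lemma}\label{lem:repair}
The policy $\pi=\mathrm{Repair}(q,u,\zeta)$ always satisfies $\pi(x)\ge q(x)/2$ for all $x$. If $|u-\gap(q)|\le\zeta$, then $\pi$ is $\gamma'$-fair and
\[
\err(\pi)\le\err(q)+\Lambda\big(|\gap(q)|-\gamma'+2\zeta\big)_+ .
\]
\end{lemma}

\begin{proof}
The case $|u|\le\gamma'-\zeta$ is immediate, so by symmetry let $u>\gamma'-\zeta$. If $\kappa=0$, then $\pi(x)\ge q(x)$. If $\kappa=1$, then $\theta\le u/(u+1)\le1/2$. This proves the first claim.

By the choice of $\theta$, we have $(1-\theta)u-\theta\kappa=\gamma'-\zeta$. Hence
\[
\gap(\pi)=\gamma'-\zeta+(1-\theta)(\gap(q)-u)\in[\gamma'-2\zeta,\gamma']\subseteq[0,\gamma'].
\]
Finally, $\err(\pi)\le\err(q)+\theta$. The numerator of $\theta$ is at most $|\gap(q)|-\gamma'+2\zeta$, and its denominator is at least $\gamma'/2+\kappa\ge1/\Lambda$.
\end{proof}

Consider a round $t>2n_0$. Given the whole past and $(x_t,y_t)$, the probability that $b_t=1$ is
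\begin{equation}\label{eq:thin}
\pi_t(x_t)\cdot\frac{q^{(t)}(x_t)}{2\pi_t(x_t)}=\frac{q^{(t)}(x_t)}2 ,
\end{equation}
whatever repair was made. This identity allows us to reuse the holdout.

\begin{lemma}\label{lem:holdout}
Let $\cE_1$ be the event, determined by $S_1$, that $|g(\pi)-\gap(\pi)|\le\epsilon$ for all policies $\pi$. Let $\cE_2$ be the event that, for every candidate $q$ used, the average of $qw$ over $S_2$ is within $\epsilon$ of $g(q)$. Then $\Prob(\cE_1\cap\cE_2)\ge1-\delta$. On this event $|u(q)-\gap(q)|\le2\epsilon$ for every candidate used.
\end{lemma}

\begin{proof}
By Hoeffding's inequality, $|\hat p_j-p_j|>p\epsilon/2$ has probability at most $2e^{-n_0p^2\epsilon^2/2}\le\delta/T$ for each $j$. If neither of these two events occurs, then for every $\pi$,
\[
|g(\pi)-\gap(\pi)|\le\sum_{j=\pm1}FPR_j(\pi)\Big|\frac{p_j}{\hat p_j}-1\Big|\le\epsilon .
\]

The candidate $q^{(t)}$ is a function of $S_1$ and the triples handed to the subroutine before round $t$. By \eqref{eq:thin}, the law of the next triple, given $S_1$, $S_2$ and the earlier triples, depends only on $q^{(t)}$. By induction, the law of the whole sequence of triples given $(S_1,S_2)$ does not depend on $S_2$. So the candidates are independent of $S_2$ given $S_1$.

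Since $|qw|\le1/p$, Hoeffding's inequality now bounds the failure probability for each candidate by $2e^{-n_0p^2\epsilon^2/2}\le\delta/T$. At most $T-2$ candidates are used, so a union bound gives the first claim. The second follows because clipping cannot increase the distance to $\gap(q)\in[-1,1]$.
\end{proof}

\subsection{Step 2: The Learning Subroutine}\label{sec:learn}

\paragraph{Objectives.}
The subroutine handles objectives that, up to an additive constant, have the form
\begin{equation}\label{eq:obj}
F(\pi)=\max_{k\in\{-1,0,1\}}F_k(\pi),\qquad F_k(\pi)=\E[\pi(x)f_k(x,y)]+A_k(\pi).
\end{equation}
The $f_k$ are known functions with $|f_k|\le W$. Each $A_k$ is a known affine function of the values of $\pi$ at finitely many known points. We write $r(\pi)=F(\pi)-\min_{\Delta(\cH)}F$.

\paragraph{Epochs.}
The subroutine takes an integer $D\ge\ln(6|\cH|)$. For $m\ge1$, let $\mu_m=2^{-m}$ and $n_m=4^mD$. Epoch $m$ lasts $n_m$ rounds and uses a single candidate $q_m$ with $q_m(x)\ge\mu_m$ for all $x$, starting from $q_1=\plus$. Given the past, the epoch yields independent triples $(x_i,b_i,b_iy_i)$ with $(x_i,y_i)\sim\cD$ and $b_i\sim\mathrm{Bernoulli}(q_m(x_i)/2)$. Let $\hat\E_m$ denote the average over these triples, and define
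\[
\hat F_{m,k}(\pi)=\hat\E_m\Big[\frac{2b}{q_m(x)}\pi(x)f_k(x,y)\Big]+A_k(\pi),\qquad \hat F_m=\max_k\hat F_{m,k}.
\]
Write $\mu=\mu_{m+1}$, and let $P^\mu$ be the mixture with weight $\mu$ on $\plus$ and weight $1-\mu$ on $P$. The subroutine finds a policy $P=P_{m+1}$ such that
\begin{equation}\label{eq:program}
\hat F_m(P)+W\mu\,\hat\E_m\Big[\frac{\pi(x)}{P^\mu(x)}\Big]\le\hat F_m(\pi)+3W\mu\qquad\text{for all }\pi\in\Delta(\cH),
\end{equation}
and sets $q_{m+1}=P^\mu$. The next two statements are proved in Appendix~\ref{app:proofs}.

\begin{lemma}\label{lem:fw}
Suppose $|\hat F_{m,k}(\pi)-\hat F_{m,k}(\pi')|\le WU$ for all $k,\pi,\pi'$. Then a solution of \eqref{eq:program} exists and can be found with $O((1+U)^3/\mu^3)$ oracle calls.
\end{lemma}

\begin{theorem}\label{thm:sub}
Suppose $r(\plus)\le2W$.
\begin{enumerate}
\item[(a)] For every $m$, $\E\,r(q_m)\le1100\,W\mu_m$.
\item[(b)] Let $s\ge0$, $z=1+s/D$ and $m_0\ge1$. With probability at least $1-2m_0e^{-s}$, for all $m\le m_0$, all $k$ and all $\pi$,
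\[
|\hat F_{m,k}(\pi)-F_k(\pi)|\le\tfrac14r(\pi)+66\,Wz\mu_m,\qquad r(q_{m+1})\le550\,Wz\mu_{m+1}.
\]
\end{enumerate}
\end{theorem}

If round $t$ of a run lies in epoch $m(t)$, then $t\le2n_{m(t)}$, so $\mu_{m(t)}\le\sqrt{2D/t}$. Also $n_m\mu_m=2^mD$. These give two ways to sum part (a):
\begin{equation}\label{eq:sums}
\sum_{t\le T}\mu_{m(t)}\le3\sqrt{DT},\qquad\sum_{m\le M}n_m\mu_m\le2D/\mu_M .
\end{equation}

\subsection{Step 3: Regret Analysis}

The objective $J_\tau$ has the form \eqref{eq:obj} with
\[
f_k=-y+k\Lambda w,\qquad A_k=-|k|\Lambda\tau,\qquad W=2\Lambda/p .
\]
During the first run, define
\begin{equation}\label{eq:ghat}
\hat g_m(\pi)=\hat\E_m\Big[\frac{2b}{q_m(x)}\pi(x)w(x,y)\Big],\qquad\hat g=\hat g_M .
\end{equation}
Since $\hat F_{m,1}-\hat F_{m,-1}=2\Lambda\hat g_m$ and $F_1-F_{-1}=2\Lambda g$, we have
\begin{equation}\label{eq:gdev}
\Lambda|\hat g_m(\pi)-g(\pi)|\le\max_k|\hat F_{m,k}(\pi)-F_k(\pi)| .
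\end{equation}
The objective $G$ has the form \eqref{eq:obj} with $f_k=-y$, $A_k=\Lambda(k\hat g-|k|(\tau+\beta/6))$ and $W=1$. Write $r_J=J_\tau-\min J_\tau$ and $r_G=G-\min G$.

The estimate $\hat g$ is guaranteed to be accurate only for policies that are good under $J_\tau$. The next lemma shows that this suffices.

\begin{lemma}\label{lem:freeze}
Let $\xi=\beta/6$. Suppose that $\cE_1$ holds and that
\begin{equation}\label{eq:good}
\Lambda|\hat g(\pi)-g(\pi)|\le\tfrac14r_J(\pi)+\Lambda\xi\qquad\text{for all }\pi.
\end{equation}
Then $r_G(\plus)\le2$, and every policy $q$ satisfies $J_{\tau+\beta/2}(q)\le\min J_\tau+\frac43r_G(q)$.
\end{lemma}

\begin{proof}
By \eqref{eq:good}, we have pointwise
\[
G\le J_\tau+\tfrac14r_J,\qquad J_\tau\le G+\tfrac14r_J+2\Lambda\xi .
\]
The first inequality, at a minimizer of $J_\tau$, gives $\min G\le\min J_\tau$. On $\cE_1$ we have $|g(\plus)|\le\tau$, so $J_\tau(\plus)\le1$. Both objectives are nonnegative, so the first inequality also gives $r_G(\plus)\le G(\plus)\le5/4$.

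Subtracting $\min J_\tau$ from the second inequality gives $\frac34r_J(q)\le r_G(q)+2\Lambda\xi$. Substituting this into \eqref{eq:good} yields $\Lambda|\hat g(q)-g(q)|\le\frac13r_G(q)+2\Lambda\xi$. Therefore
\[
J_{\tau+3\xi}(q)\le G(q)+\tfrac13r_G(q)=\min G+\tfrac43r_G(q)\le\min J_\tau+\tfrac43r_G(q).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:candidates}
If $L/\gamma'^2\le T$, then
\[
\E\Big[\mathbf 1_{\cE_1}\sum_{t>2n_0}\big(J_{\tau+\beta/2}(q^{(t)})-\OPT_\gamma\big)_+\Big]=O(R_1+R_3+R_4).
\]
\end{lemma}

\begin{proof}
Condition on a sample $S_1$ for which $\cE_1$ holds. Every $\gamma$-fair policy then has $|g|\le\tau$, so $\min J_\tau\le\OPT_\gamma$ and $r_J(\plus)\le1$.

In the first run each summand is at most $r_J(q^{(t)})$. If $\beta>0$, the minimality of $M$ in \eqref{eq:M} gives $D/\mu_M=O((d+L)/\beta)$. By Theorem~\ref{thm:sub}(a) and \eqref{eq:sums}, the first run contributes
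\[
O\Big(\frac1\rho\min\Big\{\frac{d+L}\beta,\sqrt{Td}\Big\}\Big).
\]
If $d\ge L$, this is $O(R_4)$. If $d<L$, it is $O(R_3)$, because $\rho\ge\gamma'\ge\beta$ gives
\[
\frac L{\rho\beta}\le\frac L{\beta^2},\qquad
\frac{\sqrt{TL}}\rho=L^{1/3}\Big(\frac T\rho\Big)^{2/3}\Big(\frac L{\rho^2T}\Big)^{1/6}\le L^{1/3}\Big(\frac T\rho\Big)^{2/3}.
\]

The schedule is deterministic. If it includes a second run, then $M\le T$. Apply Theorem~\ref{thm:sub}(b) with $s=\ln(2T^2)$ and $m_0=M$. Condition \eqref{eq:M} says exactly that $66Wz\mu_M\le\Lambda\beta/6$. By \eqref{eq:gdev}, inequality \eqref{eq:good} therefore fails with probability at most $1/T$. On $\cE_1$ each summand is at most $1+\Lambda$, so this failure contributes $O(1/\rho)=O(R_2)$. In fact it contributes $O(R_1)$, since $1/\rho\le\sqrt{T/L}=O(\sqrt T)$.

Now condition also on a first run for which \eqref{eq:good} holds. By Lemma~\ref{lem:freeze}, each summand of the second run is at most $\frac43r_G(q^{(t)})$, and Theorem~\ref{thm:sub}(a) applies with $W=1$. By \eqref{eq:sums}, the second run contributes $O(\sqrt{DT})=O(R_1)$.
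\end{proof}

The same tools show that the exponent $2/3$ is caused by the two unknown base rates alone.

\begin{proposition}\label{prop:known}
Let $T\ge2$, $\delta\in(0,1/\sqrt T]$, $\gamma\in(0,1]$ and $\beta=0$. If $p_1$ and $p_{-1}$ are given to the learner, there is an oracle-efficient $\gamma$-EFP($\delta$) algorithm with expected regret $O\big(\sqrt{T(d+L)}/\rho+(d+L)/\gamma^2\big)$.
\end{proposition}

\begin{proof}
If $\gamma^{-2}\ge T$, always deploy $\plus$. Otherwise skip exploration and put $\hat p_j=p_j$, so that $g=\gap$. Run the subroutine on $J_\gamma$ throughout, with $D=\lceil\ln(6|\cH|T/\delta)\rceil$ and with thinning as before. Apply Theorem~\ref{thm:sub}(b) with $s=D$ and $m_0=T$, together with \eqref{eq:gdev}. With probability at least $1-\delta$, all epochs $m\ge2$ satisfy $r(q_m)\le1100W\mu_m$ and
\[
|\hat g_{m-1}(q_m)-\gap(q_m)|\le(275+264)W\mu_m/\Lambda\le\zeta_m,\qquad\text{where }\zeta_m=1100\mu_m/p .
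\]
Deploy $\plus$ in the epochs with $\zeta_m>\gamma/2$. These include the first epoch and have total length $O(D/\gamma^2)$. In later epochs deploy $\mathrm{Repair}(q_m,u,\zeta_m)$, where $u$ is $\hat g_{m-1}(q_m)$ clipped to $[-1,1]$. On the event above, Lemma~\ref{lem:repair} shows that this policy is $\gamma$-fair, with error at most $J_\gamma(q_m)+2\Lambda\zeta_m\le\OPT_\gamma+O(\mu_m/\rho)$. Sum using \eqref{eq:sums}, and add $\delta T$ for the failure event.
\end{proof}

\section{Lower Bound}

We now show that each term in \eqref{eq:terms} is necessary. The lower bound of \cite{BLRWW} is $\Omega(\beta^{-2})$, for $\gamma=0$ and a class without $\plusa$ and $\minusa$. Our bound for $R_2$ adapts their two-point argument. To obtain $R_3$, we make the two distributions differ only on individuals whom the optimal classifier rejects, so that all information about the difference costs regret. For $R_1$ and $R_4$ we use Assouad's method (see \cite{Tsybakov}). In every instance on which we measure regret, the benchmark has the least error of all policies. The learner therefore cannot use its slack to earn negative regret.

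\begin{theorem}\label{thm:lower}
Let $T\ge1$ and $N\ge6$ be integers, $\delta\in(0,1/16]$, and $\gamma,\beta\ge0$ with $0<\gamma+\beta\le1/144$. In each setting there is a class $\cH$ with $|\cH|\le N$ for which every $(\gamma+\beta)$-EFP($\delta$) algorithm has expected regret $\Omega(\cR)$ on some distribution. Here $\cR$ is evaluated at $d=\ln N$.
\end{theorem}

Let $\cH_0=\{\plus,\minus,\plusa,\minusa\}$ in the standard setting and $\cH_0=\{\plus,\minus\}$ in the general setting. In both constructions, $\theta_t$ denotes the weight that $\pi_t$ puts on $\cH_0$.

\begin{lemma}\label{lem:lb1}
Under the conditions of Theorem~\ref{thm:lower}, there are a class of size at most $5$ and a distribution on which every $\gamma'$-EFP($\delta$) algorithm has expected regret $\Omega(\min\{T,R_2+R_3\})$.
\end{lemma}

\begin{proof}
Let $(\hat x,a)$ be uniform on $\{0,1\}\times\{\pm1\}$. Let $h$ accept exactly when $\hat x=1$, and take $\cH=\cH_0\cup\{h\}$. For $\eta\in[0,1/36]$, define $\cD_\eta$ by the following values of $\Prob(y=-1\mid\hat x,a)$.
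\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{c|cc}
 & $\hat x=1$ & $\hat x=0$\\\hline
$a=+1$ & $1/4+\gamma$ & $3/4-\gamma$\\
$a=-1$ & $1/4$ & $3/4+4\eta/(1-4\eta)$
\end{tabular}
\end{center}
Both base rates are at least $1/4$. Under $\cD_\eta$ we have $FPR_1(h)=1/4+\gamma$ and $FPR_{-1}(h)=1/4-\eta$, so $\gap(h)=\gamma+\eta$.

We measure regret under $\cD_0$. There $h$ is $\gamma$-fair and has error $1/4+\gamma/2$, while every member of $\cH_0$ has error $1/2$. The expected regret is thus at least $Q/5$, where $Q=\E_{\cD_0}\sum_t\theta_t$.

\emph{Information costs regret.} For $\eta>0$, the two distributions differ only in the label at $(\hat x,a)=(0,-1)$. The two Bernoulli parameters there lie in $[3/4,7/8]$ and differ by at most $4.5\eta$. The bound $\mathrm{kl}(u,v)\le(u-v)^2/(v(1-v))$ on the Bernoulli KL divergence gives at most $186\eta^2$. Given $\pi_t$, this label is observed with probability at most $\theta_t/4$. By the chain rule, the KL divergence of the law of the learner's history under $\cD_0$ from its law under $\cD_\eta$ is at most $47\eta^2Q$.

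Let $\cE$ be the event that all deployed policies are $\gamma'$-fair \emph{with respect to $\cD_\eta$}. Its complement has probability at most $\delta$ under $\cD_\eta$. If the complement has probability at least $1/2$ under $\cD_0$, then by data processing the divergence is at least $L/2-\ln2\ge L/4$. Hence
\begin{equation}\label{eq:dich}
Q\ge\frac L{188\eta^2}\qquad\text{or}\qquad\Prob_{\cD_0}(\cE)\ge\frac12 .
\end{equation}

\emph{The term $R_2$.} Take $\eta=4\gamma'$. The first alternative in \eqref{eq:dich} gives $Q=\Omega(R_2)$. In the second, with probability at least $1/2-\delta\ge1/4$ all deployed policies are $\gamma'$-fair with respect to both distributions. The two gaps of $\pi_t$ differ by $(1-\theta_t)\eta$. This is then at most $2\gamma'$, so $\theta_t\ge1/2$ for every $t$, and $Q\ge T/8$.

\emph{The term $R_3$.} If $\epsilon_*>\gamma'$, then $R_3\le R_2$ by \eqref{eq:epsstar}. Otherwise take $\eta=2\epsilon_*$. The first alternative gives $Q=\Omega(R_3)$. For the second, note that $\gamma+\eta\ge\gamma'+\epsilon_*$. So on $\cE$, every $t$ satisfies
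\[
\gamma'\ge(1-\theta_t)(\gamma'+\epsilon_*)-\kappa\theta_t,\qquad\text{and hence}\qquad
\theta_t\ge\frac{\epsilon_*}{\gamma'+\epsilon_*+\kappa}\ge\frac{\epsilon_*}{2\rho}.
\]
Thus $Q\ge T\epsilon_*/(4\rho)\ge R_3/4$, using $\epsilon_*^3\ge\rho L/T$.
\end{proof}

\begin{lemma}\label{lem:lb2}
Under the conditions of Theorem~\ref{thm:lower}, there is a class of size at most $N$ for which every $\gamma'$-EFP($\delta$) algorithm has expected regret $\Omega(\min\{T,R_1+R_4\})$ on some distribution.
\end{lemma}

\begin{proof}
Let $\ell=\lfloor\log_2(N-4)\rfloor$, so that $\ell\ge d/2$. The feature space is $\{\mathsf{acc},\mathsf{rej}\}\cup([\ell]\times\{\pm1\})$. For $v\in\{\pm1\}^\ell$, let $h_v$ accept exactly $\mathsf{acc}$ and the points $(i,v_i)$. Let $\cH$ consist of $\cH_0$ and all the $h_v$.

Given $\eta\in(0,1/2]$ and $v^*\in\{\pm1\}^\ell$, draw $(a,y)$ uniformly from $\{\pm1\}^2$, and then draw $\hat x$ as follows.
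\begin{itemize}
\item If $y=+1$, then $\hat x=\mathsf{acc}$.
\item If $y=-1$ and $a=-1$, then $\hat x=\mathsf{acc}$ with probability $(1-\eta)/2-\gamma$, and $\hat x=\mathsf{rej}$ otherwise.
\item If $y=-1$ and $a=+1$, draw $i\in[\ell]$ uniformly. Then $\hat x=(i,v_i^*)$ with probability $(1-\eta)/2$, and $\hat x=(i,-v_i^*)$ otherwise.
\end{itemize}
Both base rates are $1/4$. Let $\dist(v,v^*)$ be the fraction of coordinates in which $v$ and $v^*$ differ. Then
\[
\gap(h_v)=\gamma+\eta\,\dist(v,v^*),\qquad\err(h_v)=\tfrac14\big(1-\eta-\gamma+\eta\,\dist(v,v^*)\big).
\]
Members of $\cH_0$ have error $1/2$. So $h_{v^*}$ is $\gamma$-fair and has the least error in $\cH$. Let $\nu_t$ be the distribution of $v$ obtained by conditioning $\pi_t$ on the $h_v$, or the uniform distribution if $\theta_t=1$. With $\chi_t=\E_{v\sim\nu_t}\dist(v,v^*)$, we have
\begin{equation}\label{eq:excess}
\err(\pi_t)-\OPT_\gamma\ge\tfrac14\big(\theta_t+(1-\theta_t)\eta\chi_t\big)\ge\tfrac14\max\{\theta_t,\eta\chi_t\}.
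\end{equation}

Draw $v^*$ uniformly; it suffices to bound the average regret from below. Flipping one coordinate of $v^*$ changes the law of a labeled example by KL divergence $\frac\eta{4\ell}\ln\frac{1+\eta}{1-\eta}\le\eta^2/\ell$. Call round $t$ \emph{early} if $t-1\le\ell/(8\eta^2)$. There are at least $\min\{T,\ell/(8\eta^2)\}$ early rounds. Before an early round, Pinsker's inequality bounds the total variation between the two histories by $1/4$, even if all labels are revealed. Hence each coordinate of $v\sim\nu_t$ is wrong with probability at least $3/8$. As $\chi_t\in[0,1]$, early rounds satisfy
\[
\E\chi_t\ge3/8,\qquad\Prob(\chi_t\ge1/4)\ge1/6 .
\]

\emph{The term $R_1$.} Take $\eta=\min\{1/2,\sqrt{\ell/T}\}$. At least $T/8$ rounds are early, so \eqref{eq:excess} gives regret $\Omega(\eta T)=\Omega(\min\{T,R_1\})$.

\emph{The term $R_4$.} In the standard setting $R_4\le R_1$, so consider the general setting. Take $\epsilon_0=\min\{\gamma',\max\{\beta,\sqrt{\ell/T}\}\}$ and $\eta=8\epsilon_0$. Note that $\beta\le\epsilon_0\le\gamma'$. In each early round, with probability at least $1/6-\delta\ge1/10$, the policy $\pi_t$ is $\gamma'$-fair and $\chi_t\ge1/4$. In that case
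\[
\gamma'\ge(1-\theta_t)(\gamma+2\epsilon_0)\ge(1-\theta_t)(\gamma'+\epsilon_0),
\]
so $\theta_t\ge\epsilon_0/(2\gamma')$. By \eqref{eq:excess}, the regret is $\Omega\big(\frac{\epsilon_0}{\gamma'}\min\{T,\ell/\epsilon_0^2\}\big)$. If $\sqrt{\ell/T}>\gamma'$, this is $\Omega(T)$. Otherwise $\epsilon_0=\max\{\beta,\sqrt{\ell/T}\}$, and it is $\Omega(\ell/(\gamma'\epsilon_0))=\Omega(R_4)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Use the class of Lemma~\ref{lem:lb1} if $R_2+R_3\ge R_1+R_4$, and the class of Lemma~\ref{lem:lb2} otherwise.
\end{proof}

\appendix

\section{Missing Proofs for Section~\ref{sec:upper}}\label{app:proofs}

By dividing the objective by $W$, we assume $W=1$ throughout this appendix.

\subsection{Proof of Lemma~\ref{lem:fw}}

Define
\[
S(P)=\mu\ln\sum_ke^{\hat F_{m,k}(P)/\mu},\qquad\Phi(P)=S(P)-\frac\mu{1-\mu}\hat\E_m\ln P^\mu(x).
\]
The function $S$ is convex, and $\hat F_m\le S\le\hat F_m+\mu\ln3$. Let $\omega$ be the probability vector with $\omega_k\propto e^{\hat F_{m,k}(P)/\mu}$. The derivative of $\Phi$ at $P$ in the direction $\pi-P$ is
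\[
\Phi'(P;\pi)=\sum_k\omega_k\big(\hat F_{m,k}(\pi)-\hat F_{m,k}(P)\big)-\mu\,\hat\E_m\Big[\frac{\pi(x)-P(x)}{P^\mu(x)}\Big].
\]
This is an affine function of the values of $\pi$ at known points. One oracle call therefore finds an $h\in\cH$ that minimizes it over $\Delta(\cH)$.

Start from $P=\plus$, and stop if $\Phi'(P;h)\ge-\mu/2$. When we stop, the convexity of $S$ and $P(x)\le P^\mu(x)$ give, for every $\pi$,
\[
-\mu/2\le S(\pi)-S(P)-\mu\,\hat\E_m[\pi(x)/P^\mu(x)]+\mu .
\]
This implies \eqref{eq:program}, because $3/2+\ln3<3$.

If we do not stop, replace $P$ by $(1-\alpha)P+\alpha h$, where $\alpha=\mu/(2K)$ and $K=(U^2+1)/\mu$. Along the segment from $P$ to $h$, the second derivative of $S$ is $1/\mu$ times a variance of the numbers $\hat F_{m,k}(h)-\hat F_{m,k}(P)$, so it is at most $U^2/\mu$. The second derivative of the logarithmic term is at most $1/\mu$, since the argument of the logarithm is at least $\mu$. The step thus decreases $\Phi$ by at least $\alpha\mu/2-K\alpha^2/2=\mu^2/(8K)$.

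Over $\Delta(\cH)$, the function $S$ varies by at most $U$, and the logarithmic term by at most $\frac\mu{1-\mu}\ln\frac1\mu\le1$. So there are at most $8K(U+1)/\mu^2$ steps.\qed

\subsection{Proof of Theorem~\ref{thm:sub}}

Let $V_m(\pi)=\E_{x}[\pi(x)/q_m(x)]$. We need two deviation bounds. The second plays the role of the variance lemmas of \cite{Dudik,monster}. Like them, it is proved by sampling hypotheses from the mixture, here through a geometric series.

\begin{lemma}\label{lem:dev}
Let $s\ge0$ and $z=1+s/D$. Given the past before epoch $m$, with probability at least $1-2e^{-s}$ the following hold for all $k$ and all policies $\pi,P$, where $\mu=\mu_{m+1}$:
\begin{align}
|\hat F_{m,k}(\pi)-F_k(\pi)|&\le\mu_mV_m(\pi)/16+32\mu_mz,\label{eq:dev1}\\
\E_x[\pi(x)/P^\mu(x)]&\le2\,\hat\E_m[\pi(x)/P^\mu(x)]+8z.\label{eq:dev2}
\end{align}
\end{lemma}

\begin{proof}
Fix $h$ and $k$, and let $X=2b\,h(x)f_k(x,y)/q_m(x)$. Then $|X|\le2/\mu_m$, $\E X^2\le2V_m(h)$, and $\hat\E_mX-\E X=\hat F_{m,k}(h)-F_k(h)$. Take $\lambda=\mu_m/32$. The inequality $e^u\le1+u+u^2$ for $|u|\le1$ gives
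\[
\E e^{\pm\lambda(X-\E X)}\le e^{2\lambda^2V_m(h)} .
\]
By Markov's inequality, for each sign,
\[
\pm(\hat\E_mX-\E X)\le2\lambda V_m(h)+\frac{D+s}{\lambda n_m}
\]
except with probability $e^{-D-s}$. Since $n_m\mu_m^2=D$, this is \eqref{eq:dev1} for $h$. A union bound over $h$, $k$ and the sign costs $6|\cH|e^{-D-s}\le e^{-s}$. Averaging over $h\sim\pi$ gives \eqref{eq:dev1}.

Next, a function $\phi(x)\in\{0,1\}$ satisfies $\E e^{-\phi}=1-(1-e^{-1})\E\phi\le e^{-\E\phi/2}$. By Markov's inequality, $\E\phi\le2\hat\E_m\phi+2u/n_m$ except with probability $e^{-u}$. For each $j\ge0$, apply this with $u=(j+1)(D+s)$ to the $|\cH|^{j+1}$ products $\phi=h\prod_{i=1}^j(1-h_i)$. The total failure probability is at most
\[
\sum_{j\ge0}\big(|\cH|e^{-D-s}\big)^{j+1}\le e^{-s}.
\]
Outside the failure event, average over independent $h\sim\pi$ and $h_1,\dots,h_j\sim P$. For all $\pi$, $P$ and $j$, this gives
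\[
\E_x[\pi(1-P)^j]\le2\,\hat\E_m[\pi(1-P)^j]+2(j+1)(D+s)/n_m .
\]
Multiply by $(1-\mu)^j$ and sum over $j$, using
\[
\sum_{j\ge0}(1-\mu)^j(1-P(x))^j=\frac1{P^\mu(x)},\qquad\sum_{j\ge0}(j+1)(1-\mu)^j=\frac1{\mu^2}.
\]
Since $n_m\mu^2=D/4$, we obtain \eqref{eq:dev2}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sub}]
Let $Z_m$ be the least $z\ge1$ for which \eqref{eq:dev1} and \eqref{eq:dev2} hold in epoch $m$. By Lemma~\ref{lem:dev}, $\Prob(Z_m>1+s/D)\le2e^{-s}$ for all $s\ge0$. Hence $\E Z_m\le1+2/D\le2$. Define
\[
B_m=\max_{\pi\in\Delta(\cH)}\big\{V_m(\pi)-4r(\pi)/\mu_m\big\}.
\]
Evaluating at a minimizer of $F$ shows $B_m\ge0$, and $q_1=\plus$ gives $B_1\le1$. By \eqref{eq:dev1},
\begin{equation}\label{eq:dev3}
|\hat F_{m,k}(\pi)-F_k(\pi)|\le\tfrac14r(\pi)+\mu_m\big(B_m/16+32Z_m\big).
\end{equation}
The same bound holds for $|\hat F_m(\pi)-F(\pi)|$.

Write $P=P_{m+1}$ and $\mu=\mu_{m+1}=\mu_m/2$. In \eqref{eq:program}, apply \eqref{eq:dev3} to both $P$ and $\pi$, and apply \eqref{eq:dev2} to the empirical average. For every $\pi$, this gives
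\[
\tfrac34r(P)+\tfrac\mu2V_{m+1}(\pi)\le\tfrac54r(\pi)+\mu\big(B_m/4+128Z_m+4Z_m+3\big).
\]
Multiply by $2/\mu$, use $r\ge0$ and $Z_m\ge1$, and maximize over $\pi$. We obtain
\begin{equation}\label{eq:rec}
r(P_{m+1})/\mu_{m+1}+B_{m+1}\le B_m/2+270Z_m .
\end{equation}
Moreover, $r(q_{m+1})\le r(P_{m+1})+2\mu_{m+1}$, by convexity and $r(\plus)\le2$.

Taking expectations in \eqref{eq:rec} gives, by induction, $\E B_m\le1080$ and $\E\,r(P_{m+1})\le1080\mu_{m+1}$. Together with $r(q_1)\le2=4\mu_1$, this proves (a).

For (b), with probability at least $1-2m_0e^{-s}$ we have $Z_m\le z$ for all $m\le m_0$. For these $m$, the recursion \eqref{eq:rec} then gives $B_m\le540z$ and $r(P_{m+1})\le540z\mu_{m+1}$. The bound on $r(q_{m+1})$ follows. The bound on the estimates follows from \eqref{eq:dev3}, since $540/16+32<66$.
\end{proof}

\end{document}
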